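\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath,bm}
\renewcommand{\baselinestretch}{1.3}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\FAR}{\mathrm{FAR}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{center}
{\large \bf Lower bounds on the false active rate of regression models\\ that pass the likelihood ratio test}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {\bf Abstract:} The constrained minimum criterion (CMC) selects the smallest regression model that is not rejected by a likelihood ratio test. We ask how low the false active rate can be for any rule that selects a model passing this test. Consider a fixed significance level and a Gaussian linear model with known variance and $p$ linearly independent predictors, of which at most $s$ are active, where $\sqrt p\ll s\ll p$. We show that, for every design and every such rule, there is a parameter value at which the rule selects on average at least $(1/2-o(1))s$ inactive variables and misses each active variable with probability tending to one. The constant $1/2$ improves to $1$ when the median variance inflation factor is $(p/s)^{o(1)}$. The worst-case false active rate of the CMC is therefore asymptotically within a factor of two of the best possible on every design, and asymptotically optimal on the latter designs. For orthogonal designs with a positive fraction of active variables, we find the exact limit of the minimax rate as $p\to\infty$. Without a sparsity restriction it is about $0.047$ at every fixed level. The lower bounds on the false active rate also hold for regular logistic and Poisson regression in the large sample limit.

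\bigskip

\section{Introduction}

A selected regression model is expected to fit the data and to leave out variables that have no effect on the response. This paper studies how far the first requirement limits the second. To fix notation, consider the linear model
\begin{equation}
\y=\beta_0\mathbf{1}+\X\bb+\z, \qquad \z\sim N(\mathbf{0},\mathbf{I}_n), \label{model}
\end{equation}
where $\X=[\x_1,\dots,\x_p]$ is a fixed $n\times p$ matrix of rank $p$ with centred columns. The error variance is known unless we say otherwise. Variable $j$ is active if $\beta_j\neq0$, and $\|\bb\|_0$ is the number of active variables. A model is a subset $M$ of $\{1,\dots,p\}$. The intercept belongs to every model and plays no role below, so we take its true value to be zero. Let $\mathbf{P}_M$ be the orthogonal projection onto the span of $\{\x_j:j\in M\}$, and let $\mathbf{P}$ be that of the full model. The log-likelihood ratio statistic of $M$ against the full model is
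\[
\lambda(M)=\|(\mathbf{P}-\mathbf{P}_M)\y\|^2 .
\]
Following Tsao (2024a), we call $M$ plausible at level $\alpha$ if $\lambda(M)\leq c_\alpha$, where $c_\alpha=\chi^2_{1-\alpha,p+1}$. The constrained minimum criterion (CMC) selects the smallest plausible model $\hat M_\alpha$, breaking ties in favour of the higher likelihood.

The CMC was introduced for linear models by Tsao (2021). For general regression models with $p$ and $\bb$ fixed, Tsao (2024a) proved that $\hat M_\alpha$ is the true model with asymptotic probability at least $1-\alpha$, and Tsao (2024b) obtained consistency by letting $\alpha$ tend to zero. The simulations in Tsao (2024a) measure accuracy by the false active rate and the false inactive rate. The false active rate of the CMC is close to zero in many of them, and $\alpha=0.1$ is suggested, whatever $n$ and $p$, when a low false active rate is the priority. Related ideas include the fence method of Jiang, Rao, Gu and Nguyen (2008), and the confidence sets of models of Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019). The last two papers give signal strengths at which every model in the confidence set contains all active variables.

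These results leave open what can be guaranteed about the false active rate when nothing is assumed about the sizes of the coefficients, and whether a different choice among the plausible models would do better. By a {\em selector} we mean any measurable rule $\hat M$ for choosing a model. It may be randomized, and it may depend on $\X$ and on the sparsity bound $s<p$ below. It is {\em plausible} if $\lambda(\hat M)\leq c_\alpha$ with probability one. Its expected number of false active variables and its false active rate are
\[
\FA(\bb)=\sum_{j:\,\beta_j=0}P_{\bb}(j\in\hat M), \qquad \FAR(\bb)=\frac{\FA(\bb)}{p-\|\bb\|_0}.
\]
We study the worst-case rate and the minimax rate,
\[
R_s(\hat M)=\sup_{\|\bb\|_0\leq s}\FAR(\bb), \qquad R_s^*(\X)=\inf_{\hat M\ \mathrm{plausible}}R_s(\hat M).
\]
Without the plausibility constraint the problem is trivial, since Bonferroni tests in the full model give $\FA(\bb)\leq\alpha$ for all $\bb$. With the constraint, we show for fixed $\alpha$ and $\sqrt p\ll s\ll p$ that $R_s^*(\X)$ lies asymptotically between $s/(2p)$ and $s/p$ for {\em every} design, and that the CMC attains the upper value or better. If the median variance inflation factor is $(p/s)^{o(1)}$, then $R_s^*(\X)\sim s/p$. Thus the worst-case rate of the CMC is far from zero on the scale of $s/p$, but no other plausible selector has a much lower one.

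The closest earlier lower bound that we know of is due to Song and Cheng (2018). For normal means and Gaussian random designs, they showed that an estimator of $\bb$ with rate-minimax squared error must, in the worst case, make a number of false discoveries at least of order $s(s/p)^\tau$, up to a remainder, where $\tau>0$ depends on the constant in its risk. On orthogonal designs a constraint on the fit resembles a constraint on this risk, and our result is in the same spirit as theirs. On strongly collinear designs their constraint cannot be met, whereas plausible models always exist. Our bound is of the exact order $s$ and needs no condition on the design beyond full rank. Other related results include the minimax Hamming risk for normal means (Butucea, Ndaoud, Stepanova and Tsybakov, 2018) and the trade-off between the two error rates of the lasso on Gaussian designs (Su, Bogdan and Cand\`es, 2017).

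The difficulty with a general design is to find coefficients that are small enough to escape selection but large enough to spoil the fit. Both thresholds depend on the design and on the support. We therefore construct the unfavourable prior from the selector itself by a fixed point argument, and then bound a mutual information from both sides. The lower bound turns a decoder with a small success probability into a reliable list decoder. This idea goes back to Ahlswede and Dueck (1976), and reverse hypercontractivity was used for such converse arguments by Liu, van Handel and Verd\'u (2020). The upper bound is a two-part coding argument in the manner of Barron and Cover (1991).

Section 2 contains the lower bound for arbitrary designs and its consequences for the CMC. Section 3 gives the exact minimax rate for orthogonal designs when $s$ is proportional to $p$. Section 4 transfers the lower bounds to other regression models, and Section 5 contains some remarks.

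\section{A lower bound for every design}

Let $\sigma_j^2$ be the $j$th diagonal element of $(\X^T\X)^{-1}$, so that $\sigma_j^2\|\x_j\|^2\geq1$ is the variance inflation factor of variable $j$. Let $V$ be their median, by which we mean the $\lceil p/2\rceil$th smallest. Define
\begin{equation}
L=\log(p/s), \qquad \omega=\min\Big\{1,\ \frac{\log V}{2L}\Big\}. \label{omega}
\end{equation}
The design enters our bound only through $\omega\in[0,1]$. The first theorem is a finite sample result, and it requires a good fit only on average.

\begin{thm}\label{thm1}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $s\geq1$, $p\geq C_\delta s$ and $\Delta\geq0$, and let $\X$ be any design of rank $p$ in (\ref{model}). Suppose that a selector $\hat M$ satisfies
\begin{equation}
E_{\bb}\,\lambda(\hat M)\leq p+\Delta \quad \mbox{whenever } \|\bb\|_0\leq s. \label{fit}
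\end{equation}
Then there is a $\bb$ with $\|\bb\|_0\leq s$ such that (i) $P_{\bb}(j\in\hat M)\leq\delta$ for every active variable $j$, and (ii)
\begin{equation}
\FA(\bb)\geq\frac{(1-\delta)s-\Delta/(2L)}{1+\omega}. \label{main}
\end{equation}
\end{thm}

A plausible selector satisfies (\ref{fit}) with $\Delta=(c_\alpha-p)_+$. The median of a $\chi^2$ distribution is below its mean, so $\Delta\leq1$ at the level $\alpha=0.5$ recommended by Tsao (2024a). For general $\alpha$, Lemma 1 of Laurent and Massart (2000) gives
\begin{equation}
c_\alpha\leq p+1+2\sqrt{(p+1)\log(1/\alpha)}+2\log(1/\alpha). \label{quant}
\end{equation}
This leads to the following comparison of the CMC with the best plausible selector.

\begin{thm}\label{thm2}
In model (\ref{model}), let $p\to\infty$ with $s/\sqrt p\to\infty$ and $s/p\to0$. Let $\alpha$ be fixed or, more generally, bounded away from $1$ with $\log(1/\alpha)=o(s^2L^2/p)$. Then, uniformly over all designs of rank $p$,
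\[
\frac{1-o(1)}{1+\omega}\cdot\frac sp\ \leq\ R_s^*(\X)\ \leq\ R_s(\hat M_\alpha)\ \leq\ (1+o(1))\frac sp .
\]
In particular, $R_s(\hat M_\alpha)\leq(2+o(1))R_s^*(\X)$ for every design. If $\log V=o(L)$, then $R_s(\hat M_\alpha)\sim R_s^*(\X)\sim s/p$.
\end{thm}

The condition $\log V=o(L)$ puts no bound on the inflation factors of the worse half of the variables. It holds in probability for independent normal predictors with $n\geq2p$, as in the linear model simulations of Tsao (2024a), because each inflation factor then has mean $1+(p-1)/(n-p-2)$. Theorem \ref{thm1} also shows that the false active rate cannot be uniformly small without a sparsity restriction. Taking $\delta=1/2$ and $s=\lfloor p/C_{1/2}\rfloor$, we see that $R^*_{p-1}(\X)$ exceeds a positive absolute constant for all designs and all large $p$, provided $\log(1/\alpha)=o(p)$.

The dependence on $\Delta$ in (\ref{main}) is sharp for orthonormal designs in the regime of Theorem \ref{thm2}. Let $\hat{\bb}$ be the least squares estimator in the full model. The selector $\{j:|\hat\beta_j|>\sqrt{2L}\}$ satisfies (\ref{fit}) with $\Delta=2sL$ and has $\FA(\bb)\leq s/\sqrt{\pi L}$. Randomizing between it and $\hat M_{0.5}$ attains $s-\Delta/(2L)+o(s)$ for all $1\leq\Delta\leq2sL$.

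The lower bound also covers the likelihood ratio test with unknown variance, which accepts $M$ when $n\log(\mathrm{RSS}_M/\mathrm{RSS})\leq c_\alpha$. Here $\mathrm{RSS}_M$ and $\mathrm{RSS}$ are the residual sums of squares of $M$ and of the full model, and $n>p+1$. Put $d=(c_\alpha-p-1)_+$. For a selector whose model is always accepted, the inequality $e^x-1\leq x/(1-x)$ on $[0,1)$ gives
\[
E\lambda(\hat M)\leq(n-p-1)(e^{(p+1+d)/n}-1)\leq p+1+n(e^{d/n}-1).
\]
So (\ref{fit}) holds with $\Delta=1+2d$ whenever $d\leq n$.

\vspace{0.1in}

We now prepare the proof of Theorem \ref{thm1}. The component of $\y$ orthogonal to the columns of $\X$ is independent of $\mathbf{P}\y$, and its law does not depend on $\bb$. It may thus be regarded as part of the randomization of the selector. After a choice of orthonormal basis, we may assume that $\X$ is an invertible $p\times p$ matrix and that
\[
\y=\bt+\z, \qquad \bt=\X\bb, \qquad \z\sim N(\mathbf{0},\mathbf{I}_p), \qquad \lambda(M)=\|(\mathbf{I}-\mathbf{P}_M)\y\|^2 .
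\]
For a given selector, write $f_j(\y)=P(j\in\hat M\mid\y)$ and $m_j(\bb)=E f_j(\X\bb+\z)$. Each $m_j$ is continuous, being a Gaussian convolution of a bounded function. We write $I$ for mutual information, and ${\cal H}$ for entropy or differential entropy. We will repeatedly use Gibbs' inequality, ${\cal H}(U)\leq-E\log q(U)$ for any probability density $q$, and its conditional form.

The first lemma shrinks a given signal until the selector rarely selects any of its active variables.

\begin{lem}\label{lem1}
Let $\epsilon\in(0,1)$, let $S$ be a model, and let $\g$ be in the span of $\{\x_j:j\in S\}$. There is a vector $\bb=\bb(S,\g)$, supported in $S$ and Borel measurable in $\g$, such that $\bt=\X\bb$ satisfies
\begin{itemize}
\item[(a)] $m_j(\bb)\leq\epsilon$ whenever $\beta_j\neq0$;
\item[(b)] $\mathbf{P}_A\bt=\mathbf{P}_A\g$, where $A=\{j\in S:m_j(\bb)<\epsilon\}$;
\item[(c)] $\|\bt\|^2\leq\bt^T\g$, and hence $\|\bt\|\leq\|\g\|$.
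\end{itemize}
\end{lem}

\noindent{\bf Proof.} For $\mathbf{r}\in[0,1]^S$, consider the weighted ridge equations
\begin{equation}
r_j\,\x_j^T(\g-\X\bb)=(1-r_j)\beta_j, \qquad j\in S, \label{ridge}
\end{equation}
for a vector $\bb$ supported in $S$. If $r_j=0$, then $\beta_j=0$. Otherwise $\beta_j\x_j^T(\g-\X\bb)=(1-r_j)\beta_j^2/r_j\geq0$. Summing over $j$ shows that every solution satisfies (c). In particular, the only solution for $\g=\mathbf{0}$ is $\bb=\mathbf{0}$. So the linear system (\ref{ridge}) is nonsingular, and its solution $\bb(\mathbf{r})$ is continuous in $\mathbf{r}$.

By Brouwer's theorem, the map of $[0,1]^S$ into itself with coordinates
\[
\mathbf{r}\longmapsto\min\big[1,\ \max\{0,\ r_j+\epsilon-m_j(\bb(\mathbf{r}))\}\big]
\]
has a fixed point. At this point, $m_j>\epsilon$ forces $r_j=0$ and thus $\beta_j=0$, which is (a). Also, $m_j<\epsilon$ forces $r_j=1$ and thus $\x_j^T(\g-\bt)=0$, which is (b).

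Finally, (a) and (b) say that $\beta_j(m_j-\epsilon)_+=0$ and $(\epsilon-m_j)_+\x_j^T(\g-\bt)=0$ for $j\in S$. The pairs $(\g,\bb)$ satisfying (a)--(c) therefore form a closed set. Its sections over $\g$ are nonempty and compact, and are locally uniformly bounded by (c). The Kuratowski--Ryll-Nardzewski selection theorem gives a Borel choice of $\bb$. \hfill$\Box$

\vspace{0.1in}

The second lemma says that data which are well fitted by small models carry little information about the signal.

\begin{lem}\label{lem2}
Let $v\geq1$ and $\ell=\frac12\log v$. Let $\bt$ be a random vector independent of $\z$ with $E\|\bt\|^2\leq sv$, and let $\y=\bt+\z$. If a selector has $E\lambda(\hat M)\leq p+\Delta$ with $\Delta\geq0$, then
\[
I(\bt;\y)\leq(L+\ell)E|\hat M|+\Delta/2+3s/2 .
\]
\end{lem}

\noindent{\bf Proof.} Let $q_M$ be the density of $N(\mathbf{0},\mathbf{I}+(v-1)\mathbf{P}_M)$, and let $w_M=(s/p)^{|M|}(1+s/p)^{-p}$. These weights sum to one and satisfy $-\log w_M\leq s+L|M|$. The mixture $q=\sum_Mw_Mq_M$ is at least $w_{\hat M}q_{\hat M}$, so
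\[
-\log q(\y)\leq s+(L+\ell)|\hat M|+\frac p2\log(2\pi)+\frac12\Big(1-\frac1v\Big)\lambda(\hat M)+\frac{\|\y\|^2}{2v}.
\]
Since $E\|\y\|^2\leq sv+p$, the last two terms have total mean at most $(p+\Delta+s)/2$. The lemma follows from Gibbs' inequality and $I(\bt;\y)={\cal H}(\y)-\frac p2\log(2\pi e)$. \hfill$\Box$

\vspace{0.1in}

The third lemma says that, with slightly less noise, a variable that is selected with probability $\epsilon$ can be put on a list with probability $1-\epsilon$. We use the reverse hypercontractive inequality of Borell (1982). Let $\z,\z'$ be independent standard normal vectors, let $0<\rho<1$, and put $T_\rho f(\z)=E\{f(\rho\z+\sqrt{1-\rho^2}\,\z')\mid\z\}$. For $f\geq0$ and nonzero $q_2<q_1<1$ with $1-q_1\geq\rho^2(1-q_2)$, the inequality states that $\|T_\rho f\|_{q_2}\geq\|f\|_{q_1}$, where $\|f\|_q=\{Ef(\z)^q\}^{1/q}$.

\begin{lem}\label{lem3}
Let $\epsilon\in(0,1)$, $\rho=1-\epsilon$ and $\kappa=\epsilon^{2/\epsilon}$. Define $F_j(\bu)=Ef_j(\bu+\sqrt{1-\rho^2}\,\z')$. If $m_j(\bb)\geq\epsilon$, then $P\{F_j(\X\bb+\rho\z)\geq\kappa\}\geq1-\epsilon$.
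\end{lem}

\noindent{\bf Proof.} Take $f(\z)=f_j(\X\bb+\z)$, so that $T_\rho f(\z)=F_j(\X\bb+\rho\z)$. The exponents $q_1=\epsilon$ and $q_2=-\epsilon/(1-\epsilon)$ are admissible. As $0\leq f\leq1$, we get $\|T_\rho f\|_{q_2}\geq\|f\|_\epsilon\geq(Ef)^{1/\epsilon}\geq\epsilon^{1/\epsilon}$. Markov's inequality for $(T_\rho f)^{q_2}$ then gives
\[
P(T_\rho f<\kappa)\leq(\kappa/\epsilon^{1/\epsilon})^{|q_2|}=\epsilon^{1/(1-\epsilon)}\leq\epsilon. \eqno\Box
\]

\vspace{0.1in}

\noindent{\bf Proof of Theorem \ref{thm1}.} Put $\epsilon=\delta/9$, $K=e^{3/\epsilon}$ and $t=2\sqrt L$. Let $\rho$ and $\kappa$ be as in Lemma \ref{lem3}, and put $C=6+\log(1+1/\kappa)$. Choose $C_\delta$ so large that $p\geq C_\delta s$ implies
\begin{equation}
L\geq1, \qquad e^{-L}\leq\epsilon, \qquad C+\log(tK)\leq\epsilon L. \label{largeL}
\end{equation}

{\em Step 1: enlarging the selector.} Add to $\hat M$ all variables with $|\hat\beta_j|>t\sigma_j$. This preserves (\ref{fit}), does not decrease any inclusion probability, and increases $\FA(\bb)$ by at most $pe^{-t^2/2}=se^{-L}\leq\epsilon s$. From now on $\hat M$, $f_j$ and $m_j$ refer to the enlarged selector. For this selector,
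\begin{equation}
m_j(\bb)\leq\epsilon \quad\mbox{implies}\quad |\beta_j|\leq t\sigma_j, \label{cap}
\end{equation}
because otherwise variable $j$ is added with probability at least $1/2$.

{\em Step 2: the prior.} Among the variables whose inflation factor is at most $V$, choose disjoint groups $G_1,\dots,G_s$, each of size $b=\lfloor p/(2s)\rfloor$. Note that $\log b\geq L-\log4$. Draw $J_i$ uniformly from $G_i$, independently for $i=1,\dots,s$, and let $S=\{J_1,\dots,J_s\}$. Given $S$, draw $\g\sim N(\mathbf{0},v\mathbf{P}_S)$, where
\[
v=e^{2L}\ \mbox{ if }\omega=1, \qquad v=t^2K^2V\ \mbox{ if }\omega<1 .
\]
Put $\ell=\frac12\log v$. Let $\bb=\bb(S,\g)$, $\bt$ and $A$ be given by Lemma \ref{lem1}, and let $B=S\setminus A$. Then $\|\bb\|_0\leq s$ and $E\|\bt\|^2\leq E\|\g\|^2=sv$. Take $\z$ independent of $(S,\g)$, let $\y=\bt+\z$, and let $N=E|\hat M|$, averaged over both the prior and the data. We will prove that
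\begin{equation}
(1+\omega)N\geq(1-5\epsilon)s-\Delta/(2L). \label{goal}
\end{equation}
This is clear if $N>s$, so assume that $N\leq s$.

{\em Step 3: information about the support.} Consider the less noisy observation $\y'=\bt+\rho\z$ and the list ${\cal L}=\{j:F_j(\y')\geq\kappa\}$. The vector $\y'+\sqrt{1-\rho^2}\,\z'$ has the same law as $\y$. Hence $\sum_jEF_j(\y')=N$, and $E|{\cal L}|\leq s/\kappa$. Every $j\in B$ has $m_j(\bb)\geq\epsilon$. Applying Lemma \ref{lem3} conditionally on $(S,\g)$ gives
\[
\sum_{i=1}^sP(J_i\in{\cal L})\geq(1-\epsilon)E|B|.
\]
Let ${\cal L}_i={\cal L}\cap G_i$. Apply Gibbs' inequality to $J_i$ given $\y'$, using the equal mixture of the uniform distributions on $G_i$ and on ${\cal L}_i$, or the uniform distribution on $G_i$ if ${\cal L}_i$ is empty. This gives
\[
{\cal H}(J_i\mid\y')\leq\log2+E\log(1+|{\cal L}_i|)+P(J_i\notin{\cal L})\log b .
\]
We have ${\cal H}(S)=s\log b$ and ${\cal H}(S\mid\y')\leq\sum_i{\cal H}(J_i\mid\y')$. Summing over $i$ and using the concavity of the logarithm, we obtain
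\begin{equation}
I(S;\y')\geq(1-\epsilon)L\,E|B|-s\log8-s\log(1+1/\kappa). \label{infoS}
\end{equation}

{\em Step 4: information about the coefficients.} Given $S$, we regard $\g$ as a vector in an $s$-dimensional space, where ${\cal H}(\g\mid S)=\frac s2\log(2\pi e)+s\ell$. On this space, let $q$ be the equal mixture of the $2^s$ normal densities
\[
N\big(\mathbf{P}_{T}\y',\ \mathbf{P}_{T}+v(\mathbf{P}_S-\mathbf{P}_{T})\big), \qquad T\subseteq S .
\]
By Lemma \ref{lem1}(b), $\mathbf{P}_A(\g-\y')=-\rho\mathbf{P}_A\z$, whose norm is at most $\|\mathbf{P}_S\z\|$. Keeping only the component $T=A$, we find
\[
-\log q(\g)\leq s\log2+\frac s2\log(2\pi)+(s-|A|)\ell+\frac{\|\mathbf{P}_S\z\|^2}2+\frac{\|\g\|^2}{2v}.
\]
Each of the last two terms has mean $s/2$. Since $q$ depends only on $(S,\y')$, Gibbs' inequality yields
\begin{equation}
I(\g;\y'\mid S)\geq\ell\,E|A|-s\log2-s/2. \label{infog}
\end{equation}

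{\em Step 5: comparing the bounds.} The vector $\bt$ is a function of $(S,\g)$, and $\y'$ depends on $(S,\g)$ only through $\bt$. Therefore $I(\bt;\y')=I(S;\y')+I(\g;\y'\mid S)$. For $\bt$ with a finite second moment, Guo, Shamai and Verd\'u (2005) showed that the derivative of $\gamma\mapsto I(\bt;\sqrt\gamma\,\bt+\z)$ is half the minimum mean squared error for estimating $\bt$, which is nonincreasing in $\gamma$. So this function is concave and vanishes at zero, and it follows that $I(\bt;\y)\geq\rho^2I(\bt;\y')$. Combining this with (\ref{infoS}), (\ref{infog}), Lemma \ref{lem2} and $(1-\epsilon)^3\geq1-3\epsilon$, we obtain
\begin{equation}
(1-3\epsilon)\big(L\,E|B|+\ell\,E|A|\big)\leq(L+\ell)N+\Delta/2+Cs. \label{key}
\end{equation}
If $\omega=1$, then $\ell=L$ and the left side equals $(1-3\epsilon)sL$. In this case (\ref{goal}) follows from (\ref{key}) and (\ref{largeL}).

{\em Step 6: the case $\omega<1$.} We show that $A$ is small. By Lemma \ref{lem1} and (\ref{cap}),
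\[
\|\mathbf{P}_A\g\|^2\leq\|\bt\|^2\leq\sum_{j\in S}\beta_j\x_j^T\g\leq t\sum_{j\in S}\sigma_j|\x_j^T\g| .
\]
Given $S$, each $\sigma_j\x_j^T\g$ with $j\in S$ is centred normal with variance at most $vV$. Thus
\[
E\|\mathbf{P}_A\g\|^2\leq ts\sqrt{vV}=sv/K.
\]
Given $S$ and a fixed $T\subseteq S$, the variable $\|\mathbf{P}_T\g\|^2/v$ is $\chi^2_{|T|}$. Its Laplace transform gives
\[
E\sum_{T\subseteq S}\exp\Big\{\frac{|T|}2\log(1+K)-\frac K{2v}\|\mathbf{P}_T\g\|^2\Big\}=2^s .
\]
Keeping only $T=A$ and applying Jensen's inequality, we get $\frac12E|A|\log(1+K)\leq s\log2+s/2$. By the choice of $K$, this implies $E|A|\leq\epsilon s$. The left side of (\ref{key}) is therefore at least $(1-4\epsilon)sL$. On the right side, $\ell=\omega L+\log(tK)$ and $N\leq s$. So (\ref{goal}) again follows from (\ref{largeL}).

{\em Step 7: conclusion.} Since $N$ is the prior mean of $E_{\bb}|\hat M|$, some $\bb=\bb(S,\g)$ has $E_{\bb}|\hat M|\geq N$. By Lemma \ref{lem1}(a), each of its active variables is selected with probability at most $\epsilon$. This proves (i), also for the original selector, and shows that the enlarged selector has $\FA(\bb)\geq N-\epsilon s$. By Step 1, the original selector has $\FA(\bb)\geq N-2\epsilon s$. Together with (\ref{goal}) and $1+\omega\leq2$, this gives (\ref{main}). \hfill$\Box$

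\vspace{0.1in}

\noindent{\bf Proof of Theorem \ref{thm2}.} Since $sL\leq p$, inequality (\ref{quant}) and the condition on $\alpha$ give $(c_\alpha-p)_+=o(sL)$. The lower bound follows from Theorem \ref{thm1}, as $\delta$ is arbitrary and $\FAR(\bb)\geq\FA(\bb)/p$.

For the upper bound we use the observation of Tsao (2024a) that the CMC selection is no larger than a correct model which is plausible. Let $\|\bb\|_0\leq s\leq k<p$, and fix a model of size $k$ containing all active variables. Its statistic $\lambda$ is $\chi^2_{p-k}$, so $P_{\bb}(|\hat M_\alpha|>k)\leq P(\chi^2_{p-k}>c_\alpha)$. Put $d_0=(p-c_\alpha)_+$, which is $O(\sqrt p)$ because $\alpha$ is bounded away from $1$. For $k>d_0$, Cantelli's inequality bounds the last probability by $2p/\{2p+(k-d_0)^2\}$. Summing over $k$ gives
\[
\FA(\bb)\leq E_{\bb}|\hat M_\alpha|\leq s+d_0+2+\int_0^\infty\frac{2p}{2p+x^2}\,dx=s+O(\sqrt p).
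\]
Finally, $\FAR(\bb)\leq\FA(\bb)/(p-s)$. \hfill$\Box$

\section{Exact rates for orthogonal designs}

In the simulations of Tsao (2024a), the predictors are generated independently and half of them are active. We now find the exact minimax rate for the corresponding idealized problem, in which the design is orthogonal and $s$ is proportional to $p$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $Z\sim N(a,1)$, define
\begin{eqnarray*}
\mu(a,t)&=&E\big[Z^2\,1\{|Z|\leq t\}\big]\\
&=&(1+a^2)\{\Phi(t-a)-\Phi(-t-a)\}-(t+a)\varphi(t-a)-(t-a)\varphi(t+a).
\end{eqnarray*}
For $\eta\in(0,1]$, let
\[
Q_\eta(t)=(1-\eta)\mu(0,t)+\eta\max_a\mu(a,t).
\]
This function is continuous and strictly increasing from $0$ to $\infty$ on $t\geq0$. Let $t_\eta$ be the solution of $Q_\eta(t)=1$.

\begin{thm}\label{thm3}
Suppose that the columns of $\X$ in (\ref{model}) are orthogonal. Let $p\to\infty$ with $s<p$ and $s/p\to\eta\in(0,1]$, and let $\alpha\in(0,1)$ be fixed. Then
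\[
\lim R_s^*(\X)=\lim R_s(\hat M_\alpha)=2\{1-\Phi(t_\eta)\}.
\]
\end{thm}

Numerically, $t_{1/2}\approx2.13$ and $t_1\approx1.99$, and the corresponding rates are about $0.033$ and $0.047$. The limit does not involve $\alpha$. For large $p$, lowering $\alpha$ from $0.9$ to $0.1$ thus has a vanishing effect on the worst-case false active rate. With no sparsity restriction, that rate is nearly the same as for separate tests of the coefficients at the $5\%$ level. The coefficients that produce it are about $1.4$ standard errors in size.

\vspace{0.1in}

\noindent{\bf Proof of Theorem \ref{thm3}.} Scale the columns to unit length. The variables $Z_j=\x_j^T\y\sim N(\beta_j,1)$ are independent, and $\lambda(M)=\sum_{j\notin M}Z_j^2$. Also, $c_\alpha/p\to1$.

For the upper bound, fix $0<t<t_\eta$. If $\|\bb\|_0\leq s$, the sum $\sum_jZ_j^2\,1\{|Z_j|\leq t\}$ has mean at most $p\{Q_\eta(t)+o(1)\}$ and variance at most $pt^4$. As $Q_\eta(t)<1$, the model $\{j:|Z_j|>t\}$ is plausible with probability tending to one, uniformly in $\bb$. The CMC selection consists of the variables with the largest $|Z_j|$, so it is contained in this model whenever the latter is plausible. Hence $R_s(\hat M_\alpha)\leq2\{1-\Phi(t)\}+o(1)$.

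For the lower bound, fix $t>t_\eta$ and a maximizer $a$ of $\mu(\cdot,t)$. Choose $0<\eta'<\eta$ with $Q_{\eta'}(t)>1$. Then $a\neq0$, since $\mu(0,t)<1$. Let the $\beta_j$ be independent, equal to $0$ with probability $1-\eta'$ and to each of $\pm a$ with probability $\eta'/2$. The marginal density $f$ of $Z_j$ satisfies
\[
f(z)/\varphi(z)=1-\eta'+\eta'e^{-a^2/2}\cosh(az),
\]
which increases with $|z|$. For a plausible selector, put $\psi(z)=p^{-1}\sum_jP(j\in\hat M\mid Z_j=z)$, and let $\psi_0(z)=1\{|z|>t\}$. For all large $p$,
\[
\int z^2(1-\psi)f\,dz\leq c_\alpha/p<Q_{\eta'}(t)=\int z^2(1-\psi_0)f\,dz ,
\]
so $\int z^2(\psi-\psi_0)f\,dz\geq0$. With $\nu=t^2f(t)/\varphi(t)$, we have $(\psi-\psi_0)(\nu\varphi-z^2f)\geq0$ pointwise. Integrating gives
\[
\int\psi\varphi\,dz\geq\int\psi_0\varphi\,dz=2\{1-\Phi(t)\}.
\]
Given $Z_j$, the selection is independent of $\beta_j$. The prior mean of $\FA(\bb)$ is therefore $(1-\eta')p\int\psi\varphi\,dz$. On the other hand,
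\[
\FA(\bb)\leq R_s(\hat M)(p-\|\bb\|_0)+p\,1\{\|\bb\|_0>s\},
\]
and the right side has prior mean $(1-\eta')pR_s(\hat M)+o(p)$. Thus $R_s(\hat M)\geq2\{1-\Phi(t)\}-o(1)$, uniformly over plausible selectors. Letting $t\to t_\eta$ in both bounds completes the proof. \hfill$\Box$

\section{Logistic and Poisson regression}

We now return to the setting of Tsao (2024a), where $p$ is fixed and $n\to\infty$. Let $l$ be the log-likelihood of a regression model with an intercept and $p$ slopes. Plausibility is defined through its log-likelihood ratio statistics $\lambda_n(M)$, and the supremum in $R_s$ now also runs over the intercept. Let $\mathbf{b}^0\in\mathbb{R}^{p+1}$ be a parameter vector whose slopes are all zero. We make two assumptions under $\mathbf{b}^0$. The first is that, uniformly for $\bu$ in bounded sets,
\begin{equation}
l(\mathbf{b}^0+\bu/\sqrt n)-l(\mathbf{b}^0)=\bu^T\W_n-\tfrac12\bu^T\mathbf{D}\bu+o_p(1), \qquad \W_n\stackrel{d}{\longrightarrow}N(\mathbf{0},\mathbf{D}), \label{lan}
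\end{equation}
with $\mathbf{D}$ positive definite. The second is that the maximum likelihood estimator $\hat{\mathbf{b}}_M$ of every model $M$ satisfies
\begin{equation}
\hat{\mathbf{b}}_M-\mathbf{b}^0=O_p(n^{-1/2}). \label{rootn}
\end{equation}
These are standard properties of logistic and Poisson regression with canonical links. They hold when the Gram matrix of $[\mathbf{1},\X]$ divided by $n$ has a positive definite limit and the largest row norm is $o(\sqrt n)$; $\mathbf{D}$ is then a multiple of that limit. Let $\X_D$ be a design for (\ref{model}) whose Gram matrix is the Schur complement of the intercept entry in $\mathbf{D}$.

\begin{thm}\label{thm4}
Fix $p$, $s<p$ and $\alpha\in(0,1)$, and suppose that (\ref{lan}) and (\ref{rootn}) hold. Then every sequence of plausible selectors $\hat M_n$ satisfies
\[
\liminf_{n\to\infty}R_s(\hat M_n)\geq R_s^*(\X_D).
\]
\end{thm}

The lower bounds on the false active rate in Sections 2 and 3 therefore apply to these models when $n$ tends to infinity first. In particular, independent predictors lead to an orthogonal $\X_D$, and hence to the constants of Theorem \ref{thm3} for large $p$.

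\vspace{0.1in}

\noindent{\bf Proof of Theorem \ref{thm4}.} Pass to a subsequence along which $R_s(\hat M_n)$ tends to its lower limit and, under $\mathbf{b}^0$, the tight sequence $(\W_n,\hat M_n)$ converges in law to some $(\W,\tilde M)$. By (\ref{lan}) and (\ref{rootn}), $\lambda_n(M)=\Lambda_M(\W_n)+o_p(1)$, where
\[
\Lambda_M(\mathbf{w})=\min\big\{(\bu-\mathbf{D}^{-1}\mathbf{w})^T\mathbf{D}(\bu-\mathbf{D}^{-1}\mathbf{w}):\ u_j=0\mbox{ for all slopes }j\notin M\big\}.
\]
Each $\Lambda_M$ is continuous, so $\Lambda_{\tilde M}(\W)\leq c_\alpha$ almost surely. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), under $\mathbf{b}^0+\bu/\sqrt n$ the same sequence converges in law to a pair with $\W\sim N(\mathbf{D}\bu,\mathbf{D})$ and with the same conditional law of $\tilde M$ given $\W$.

Such a $\W$ is the sufficient statistic of a Gaussian linear model with Gram matrix $\mathbf{D}$, whose log-likelihood ratio statistics are the $\Lambda_M(\W)$. Orthogonalizing the other columns against the intercept column gives the design $\X_D$, and changes neither the slopes nor these statistics. Thus the conditional law of $\tilde M$ defines a plausible selector for $\X_D$. For any $\bu$ with at most $s$ nonzero slopes, its false active rate is the limit of that of $\hat M_n$ at $\mathbf{b}^0+\bu/\sqrt n$, and so is at most $\liminf R_s(\hat M_n)$. Taking the supremum over $\bu$ proves the theorem. \hfill$\Box$

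\section{Concluding remarks}

Our results do not conflict with the consistency results or the simulations for the CMC, which concern fixed coefficients. The coefficients constructed in Theorem \ref{thm1} are at most $2\sqrt L$ standard errors in size, so they shrink as $n$ grows. They can be too weak to be identified one at a time and yet strong enough together to make the likelihood ratio test reject small models. A selector that must pass the test then makes up the lack of fit with inactive variables. This is a consequence of requiring a plausible model, and choosing a plausible model other than the smallest one does not remove it.

We have not closed the factor of two in Theorem \ref{thm2} for designs with very large variance inflation factors. It arises because Lemma \ref{lem2} allows a selected variable to carry information through both its index and its coefficient, while our prior guarantees only one of the two for each variable. We do not know whether $R_s^*(\X)\sim s/p$ for every design. Also, the constant $C_\delta$ from our proof is very large, so Theorem \ref{thm1} does not give useful numerical bounds for small $p$. Finally, the matching upper bounds for the CMC are proved only for the linear model with known variance. For unknown variance, and for logistic and Poisson regression, we have proved only the lower bounds.

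\end{document}
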